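# Boosting e-BH when the covariance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The e-BH procedure controls the false discovery rate (FDR) with no knowledge of the dependence among the e-values. Its boosted version, e-BH-CC, is more powerful, but in the Gaussian model it needs the covariance matrix. We ask how many samples it takes to replace this knowledge. Plugging in the sample covariance fails: with $m$ tests and $n=o(\sqrt m)$ samples, the FDR can be arbitrarily close to one, even for independent statistics. A different calibration needs a number of samples that does not depend on $m$. It contains the e-BH rejection set and controls the FDR for every covariance matrix and every $n\ge3$. At the alternatives targeted by the e-values, its power loss relative to e-BH-CC with known covariance is $O(n^{-1/2}\log n)$ on average over the FDR level, uniformly in the dimension and the covariance. A lower bound shows that the exponent $1/2$ is optimal.

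## 1 Introduction

We consider testing $m$ hypotheses with control of the false discovery rate (Benjamini and Hochberg, 1995). An *e-value* is a nonnegative statistic whose null expectation is at most one. Given an e-value for each hypothesis, the e-BH procedure (Wang and Ramdas, 2022) controls the FDR whatever their joint law, although it usually spends little of its error budget.

Lee and Ren (2024) recover much of the unused budget by conditional calibration (Fithian and Lei, 2022). For each hypothesis, their method e-BH-CC resamples the e-values given a sufficient statistic and uses the resamples to choose a boosting factor. In Gaussian mean testing, this requires the correlation matrix. The boost therefore gives up a main attraction of e-BH, which is that nothing need be known about the dependence. In practice the correlations are estimated, often from far fewer than $m$ samples. *How many samples does the boost require?*

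### 1.1 A preview of the results

Suppose that $m$ correlated $z$-statistics come with $n$ residual vectors having the same unknown covariance.

1. **Plugging in is unsafe** (Theorem 1). If $n\to\infty$ and $n=o(\sqrt m)$, then e-BH-CC with the sample covariance can reject nearly every true null. This includes cases where all entries of the covariance are estimated uniformly consistently.
2. **Three residual vectors suffice for validity** (Theorem 2). With the covariance unknown, conditioning on a sufficient statistic leaves nothing to resample. We construct a different statistic, exactly independent of the $z$-statistic under test on a fixed window, and calibrate with it.
3. **The price in power does not depend on $m$** (Theorems 3 and 4). The minimax loss of power, averaged over levels, is $n^{-1/2+o(1)}$. No sparsity, sign or eigenvalue condition is placed on the covariance.

**Organization of the paper.** Section 2 reviews e-BH and its boosted version. Section 3 treats the plug-in method, and Section 4 develops the new procedure and its guarantees. Section 5 discusses limitations. Proofs are in Appendix A and further literature is in Appendix B.

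## 2 Background

### 2.1 The model and the e-BH procedure

We observe $Z\sim\mathcal N_m(\mu,\Sigma)$ and an independent matrix $W\in\mathbb R^{n\times m}$ with i.i.d. $\mathcal N_m(0,\Sigma)$ rows. Here $\Sigma$ is an unknown, possibly singular, correlation matrix. After a rotation, this is the model of $n+1$ i.i.d. Gaussian vectors with known marginal variances.

The hypotheses are $H_j:\mu_j=0$, and $m_0$ of them are true. We use the likelihood ratio e-values $e_j(Z_j)$, where
$$e_j(z)=\exp(a_jz-a_j^2/2),\qquad 0<a_j\le\bar a,\quad \bar a\ge1 .$$
Write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail. Then $e_j(z)\varphi(z)=\varphi(z-a_j)$.

For $x\in\mathbb R^m$ and $\alpha>0$, the e-BH set $\mathcal R_\alpha(x)$ is the largest set $R$ with $e_k(x_k)\ge m/(\alpha|R|)$ for all $k\in R$. It contains every set with this property. If $\hat G(t)$ is the fraction of e-values that are at least $t$, then
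$$\frac{m}{\alpha|\mathcal R_\alpha(x)|}=\inf\{t:\alpha t\hat G(t)\ge1\}.\tag{1}$$
Define
$$t_j(x,\alpha)=\frac{m}{\alpha\,|\mathcal R_\alpha(x)\cup\{j\}|}.$$
This is nonincreasing in $\alpha$ and in each coordinate of $x$. Moreover, $j\in\mathcal R_\alpha(x)$ if and only if $e_j(x_j)\ge t_j(x,\alpha)$.

### 2.2 Boosts and the oracle

**Definition 1.** A *boost* at level $\alpha\in(0,1)$ is a rule $\mathcal D(Z,W)\supseteq\mathcal R_\alpha(Z)$ such that each
$$e_j^{\mathfrak b}=t_j(Z,\alpha)\mathbf 1\{j\in\mathcal D\}$$
is an e-value for $H_j$, for all $\mu_{-j}$ and all $\Sigma$.

Applying e-BH to $(e_j^{\mathfrak b})_j$ returns $\mathcal D$. Hence every boost has FDR at most $\alpha m_0/m$.

When $\Sigma$ is known, e-BH-CC produces e-values of this form. It conditions on $S_j=Z-\Sigma_{\cdot j}Z_j$, which is independent of $Z_j$, and resamples along the line
$$\ell_j(z)=S_j+\Sigma_{\cdot j}z .$$
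With $t_\alpha(z)=t_j(\ell_j(z),\alpha)$, it rejects $H_j$ when $c^*e_j(Z_j)\ge t_j(Z,\alpha)$, where
$$c^*=\sup\Big\{c:\int t_\alpha\mathbf 1\{ce_j\ge t_\alpha\}\varphi\le1\Big\}.\tag{2}$$
We call this the *oracle* and write $\mathcal D^*_\alpha$ for its rejection set.

Since $t_\alpha$ takes finitely many values, the integral in (2) is continuous in $c$. It is at most one at $c=1$, and its limit as $c\to\infty$ is at least $1/\alpha$. So $1\le c^*<\infty$, and the integral equals one at $c^*$. By the Neyman–Pearson lemma, the oracle's power given $S_j$ at $\mu_j=a_j$ is
$$V(\alpha)=\max\Big\{\int\psi e_j\varphi:\ 0\le\psi\le1,\ \int\psi t_\alpha\varphi\le1\Big\}.\tag{3}$$
In particular, $V$ is nondecreasing in $\alpha$. Formula (3) also identifies $\mu_j=a_j$ as the alternative for which the oracle is optimized.

**Earlier approaches to unknown dependence.** Wang and Ramdas (2022) boost using marginal laws alone, and Lee and Ren (2024) find this much less powerful than conditional calibration. Ghosh and Sarkar (2026) use an independent Wishart matrix to build a valid confidence-bound version of a shifted BH procedure for two-sided tests. To our knowledge, neither the validity of plug-in conditional calibration nor the sample size needed to match the oracle has been studied.

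## 3 Plugging in the sample covariance

Let $\hat\Sigma=W^\top W/n$ and $\hat\beta_j=\hat\Sigma_{\cdot j}/\hat\Sigma_{jj}$. The *plug-in* procedure is e-BH-CC with $\ell_j(z)$ replaced by $Z+\hat\beta_j(z-Z_j)$.

**Theorem 1.** *Let $a_j\equiv a$, and fix $\alpha\in(0,1)$ and $\epsilon>0$. Suppose $m,n\to\infty$ with $n=o(\sqrt m)$.*

*(i) If $a<\sqrt{2/\pi}$, there are nonnegative mean vectors for which, with $\Sigma=I$, the plug-in procedure has $\liminf\mathrm{FDR}\ge1-\epsilon$.*

*(ii) For every $a>0$, there are nonnegative mean vectors and correlation matrices for which*
$$\liminf\mathrm{FDR}\ge2\Phi\big((\log2)/a\big)-1-\epsilon .$$

For $a=1,2,3$, the fixed values used in the simulations of Lee and Ren, the bound in (ii) is about $0.51$, $0.27$ and $0.18$, however small $\alpha$ is. This does not conflict with their guarantee, which assumes that $\Sigma$ is known.

The cause is that the estimated line reveals where the observed point lies on it. The estimation noise vanishes at $z=Z_j$ and inflates the variance by about $(z-Z_j)^2/n$ elsewhere. For suitable means, this inflation makes the e-BH count collapse. The observed data then look exceptional among the resamples for almost every null $j$. The proof is in Appendix A.1.

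## 4 Boosting via a surrogate line

### 4.1 A line that hides the observed point

We remove this leak by adding noise until its law no longer depends on $Z_j$. Assume $n\ge3$, and set
$$\gamma=\Phi(-\bar a/2)/n,\qquad L=\sqrt{2\log(1/\gamma)},\qquad I_j=[a_j-L,a_j+L].$$
Fix $j$, and let $s=\|W_{\cdot j}\|$ and $q_1=W_{\cdot j}/s$. Choose $q_2,q_3$ as functions of $W_{\cdot j}$ so that $q_1,q_2,q_3$ are orthonormal. Put $\xi_i=W^\top q_i/s$, so that $\xi_1=\hat\beta_j$. When $u=Z_j-a_j$ lies in $[-L,L]$, define the *surrogate line*
$$\hat\ell_j(z)=Z-u(\xi_1-\xi_2)+\sqrt{2(L^2-u^2)}\,\xi_3+(z-a_j)(\xi_1+\xi_2).\tag{4}$$
One slope estimate removes $Z_j$, a second supplies the direction, and $\xi_3$ equalizes the variance.

**Proposition 1.** *Let $\Gamma=\Sigma-\Sigma_{\cdot j}\Sigma_{\cdot j}^\top$. On $\{Z_j\in I_j\}$,*
$$\hat\ell_j(z)=\ell_j(z)+A+(z-a_j)B,$$
*where, given $(Z,s)$, the vectors $A\sim\mathcal N(0,2L^2\Gamma/s^2)$ and $B\sim\mathcal N(0,2\Gamma/s^2)$ are independent. Thus $\hat\ell_j$ is independent of $Z_j$ given $S_j$, $s$ and $Z_j\in I_j$.*

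### 4.2 Guarded calibration

Proposition 1 makes calibration along $\hat\ell_j$ exact. A boost must also keep the rejections that e-BH makes on the actual data, so we need to relate e-BH on the two lines. Theorem 1 shows that its count can be very sensitive to noise. A small change of level compensates for this, by an amount that does not involve $m$. Define
$$T=\gamma^{-1}\exp(\bar a^2/2+\bar aL),\qquad \sigma=2\bar aL/s,$$
$$\delta=\sigma^2+\gamma+\sigma\sqrt{2\log\{4\gamma^{-2}\log_2(4T)\}} .$$

**Lemma 1.** *Fix $x\in\mathbb R^m$, $s>0$ and $\alpha\in(0,1)$. Let $x'$ be random, with each $\zeta_k=a_k(x_k'-x_k)$ centered Gaussian of variance at most $\sigma^2$. Under any dependence among the $\zeta_k$, each of the following holds with probability at least $1-\gamma$:*

*(a) $t_j(x',\alpha\mathrm e^{2\delta})\le t_j(x,\alpha)$;*

*(b) $t_j(x',\alpha\mathrm e^{-2\delta})\ge t_j(x,\alpha)\wedge T$.*

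For each $z\in I_j$, the lemma applies to $x=\ell_j(z)$ and $x'=\hat\ell_j(z)$. We therefore bracket the unknown $t_\alpha(z)$ by
$$t^-(z)=1\vee t_j(\hat\ell_j(z),\alpha\mathrm e^{2\delta}),\qquad t^+(z)=t_j(\hat\ell_j(z),\alpha\mathrm e^{-2\delta}).$$
For $c\ge1$, let
$$g_c(z)=\begin{cases}t^+(z)&\text{if }ce_j(z)\ge t^+(z),\\ e_j(z)&\text{if }ce_j(z)<t^+(z)\text{ and }e_j(z)\ge t^-(z),\\0&\text{otherwise.}\end{cases}$$
The first case pays for a boosted rejection. The second reserves budget where the bracket does not decide whether e-BH itself rejects $H_j$. Finally, with $g_\infty=t^+$, set
$$\hat c_j=\sup\Big\{c\ge1:\int_{I_j}g_c\varphi\le1-3\gamma\Big\}\in[1,\infty].\tag{5}$$

> **Algorithm 1 (guarded e-BH-CC).**
> **Input:** $Z$, $W$, the parameters $a_j$, and the level $\alpha$.
> 1. Initialize $\hat{\mathcal D}_\alpha=\mathcal R_\alpha(Z)$.
> 2. For each $j$ with $Z_j\in I_j$, compute (4) and (5). Add $j$ to $\hat{\mathcal D}_\alpha$ if $g_{\hat c_j}(Z_j)\ge t_j(Z,\alpha)$.
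>
> **Output:** $\hat{\mathcal D}_\alpha$.

Each of $t^\pm$ is piecewise constant with at most $m^2$ knots. The integrals are therefore finite sums of normal probabilities, as in the exact computations of Fithian and Lei (2022) and Lee and Ren (2024).

**Theorem 2.** *For every $m$ and every $n\ge3$, Algorithm 1 is a boost. In particular, it contains the e-BH rejection set and has FDR at most $\alpha m_0/m$ for all $\mu$ and $\Sigma$.*

### 4.3 The price of not knowing the covariance

Define the regret of a rule $\mathcal D$ by
$$\mathrm{Reg}_j(\mathcal D,\alpha)=\mathbb P(j\in\mathcal D^*_\alpha)-\mathbb P(j\in\mathcal D).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $m$, $n\ge3$, $\Sigma$, $j$ and $\mu$ with $\mu_j=a_j$,*
$$\int_0^1\big|\mathrm{Reg}_j(\hat{\mathcal D}_\alpha,\alpha)\big|\,d\alpha\le\varepsilon_n:=\frac{C\bar a(\bar a^2+\log n)}{\sqrt n}.$$

The proof compares Algorithm 1 with the oracle at level $\alpha\mathrm e^{-4\delta}$. The reserved budget is small on average because each $z$ is undecided only for a short range of levels.

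A statement at a single level follows by drawing the level uniformly from $[\alpha,\alpha+\alpha_0]\subset(0,1)$. The resulting rule contains $\mathcal R_\alpha(Z)$ and has FDR at most $\alpha+\alpha_0$. By (3), its power at $\mu_j=a_j$ is at least that of $\mathcal D^*_\alpha$ minus $\varepsilon_n/\alpha_0$.

Under nonnegative correlation, the two procedures agree in their decisions, even if $a_j$ is misspecified.

**Corollary 1.** *If $\Sigma_{kj}\ge0$ for all $k$, then for every $\mu$,*
$$\int_0^1\mathbb P\big(j\in\hat{\mathcal D}_\alpha\triangle\mathcal D^*_\alpha\big)\,d\alpha\le \mathrm e^{(\mu_j-a_j)^2/2}\big(1+2a_j^{-1/2}\big)^{1/2}\varepsilon_n^{1/4}.$$

No boost can improve the exponent in Theorem 3.

**Theorem 4.** *Let $a_j\equiv a$, and fix $\eta\in(0,1/2)$ and $0<\alpha_1<\alpha_2<1$. For all large $n$, there are a dimension $m$, a nonnegative $\mu$ with $\mu_1=a$, and correlation matrices $\Sigma_\pm$ with the following property. For every $\alpha\in[\alpha_1,\alpha_2]$ and every boost $\mathcal D$ at level $\alpha$,*
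$$\mathrm{Reg}_1^{\Sigma_+}(\mathcal D,\alpha)+\mathrm{Reg}_1^{\Sigma_-}(\mathcal D,\alpha)\ge n^{-1/2-\eta}.$$

Together, Theorems 3 and 4 give, for fixed $a$,
$$\inf_{\text{boosts }(\mathcal D_\alpha)}\ \sup_{m,\ \Sigma,\ \mu:\,\mu_1=a}\ \int_{\alpha_1}^{\alpha_2}\mathrm{Reg}_1(\mathcal D_\alpha,\alpha)\,d\alpha=n^{-1/2+o(1)} .$$

## 5 Discussion

Boosting does not require a good estimate of $\Sigma$. Theorem 3 gives vanishing regret even when $n\ll\log m$, where the sample correlations need not be uniformly consistent. It is enough that the resampling line hides the observed point and is accurate in most coordinates.

The results have limits. We assume Gaussian data with known marginal variances. For general $\Sigma$, the power guarantee concerns $\mu_j=a_j$ and is averaged over levels, although validity holds at every level. The constants in $\delta$ are conservative, and we have not studied the method numerically. Its output also depends on the choice of $q_2,q_3$.

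Statistics outside $I_j$ receive no boost. The proofs allow any larger $L$, with regret bound $8\mathbb E\delta+7\gamma$. For example, $L\asymp\sqrt{\log(mn)}$ extends the window past the Bonferroni threshold.

## Appendix A. Technical proofs

When $j$ is fixed, we drop it from $e_j$, $a_j$, $I_j$ and $\hat c_j$.

### A.1 Proof of Theorem 1

**Step 1: a signal profile.** Let $U$ be the tail function of $\mathrm{Unif}[-2/a,0]$, and put $\bar U(x,w)=\{U(x-w)+U(x+w)\}/2$. For $\tau\in[0,1]$, let
$$f(x,w)=\mathrm e^{ax}\{(1-\tau)\bar U(x,w)+\tau\bar\Phi(x)\}.$$
We choose $\tau>0$, $w_0>0$ and a compact interval $J\subset(-\infty,0)$ such that $f$ does not depend on $w$ when $x\in J$ and $|w|\le w_0$, and
$$\sup_{x\notin J,\,|w|\le w_0}f(x,w)<\max_{x\in J}f(x,0).\tag{6}$$

For (i), take $\tau=1$ and $w_0=\infty$. The function $\mathrm e^{ax}\bar\Phi(x)$ is strictly log-concave, with its maximum where $\varphi/\bar\Phi=a$. This point is negative because $a<\sqrt{2/\pi}$. Let $J$ be a small interval around it.

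For (ii), take any $w_0<(\log2)/a$ and $J=\{x:|x+1/a|\le1/a-w_0\}$. On $J$ we have $\bar U=-ax/2$, and everywhere
$$\bar U(x,w)\le\tfrac a2\max\{-x,\ (|w|-x)/2,\ 0\}.$$
The function $-x\mathrm e^{ax}$ has its unique maximum $1/(a\mathrm e)$ at $-1/a$. The maximum of $\mathrm e^{ax}(|w|-x)/2$ is at most $\mathrm e^{aw_0}/(2a\mathrm e)$, which is smaller. So (6) holds at $\tau=0$, and hence for small $\tau>0$.

**Step 2: the model.** Let $\Delta$ be large and $\pi=\theta/e(\Delta)$, with $\theta$ to be chosen. Up to rounding, the coordinates are:

- $(1-\pi)m$ independent nulls;
- $\tau\pi m$ independent $\mathcal N(\Delta,1)$ signals;
- two blocks of size $(1-\tau)\pi m/2$, equal to $\mu_k+F$ and $\mu_k-F$ respectively.

Here $F$ is an independent standard normal, and the means in each block are evenly spaced on $[\Delta-2/a,\Delta]$. In case (i) the blocks are empty, so $\Sigma=I$.

Suppose the factor equals $w$ and the independent coordinates have variance $1+v$. At $t=e(\Delta+x)$, the population version of $\alpha t\hat G(t)$ is
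$$h_\theta(x,w,v)=\alpha\theta\mathrm e^{ax}\Big\{(1-\tau)\bar U(x,w)+\tau\bar\Phi\big(\tfrac{x}{\sqrt{1+v}}\big)\Big\}+\alpha(1-\pi)e(\Delta+x)\bar\Phi\big(\tfrac{\Delta+x}{\sqrt{1+v}}\big).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical distribution function of $N$ i.i.d. points has uniform error $O_P(N^{-1/2})$, whatever their law. So the empirical version of $h_\theta$ has error $O_P(m^{-1/2})$, uniformly over $x$ bounded above.

At $v=0$, the second term of $h_\theta$ is at most $\alpha\bar\Phi(\Delta+x-a)\le\alpha$. As $\Delta\to\infty$, it vanishes uniformly over $x$ bounded below, and its derivatives in $\theta$ and $v$ vanish on $J$. The first term is at most $\alpha\theta\mathrm e^{ax}$. Its $v$-derivative at zero is $\alpha\theta\tau\mathrm e^{ax}x\varphi(x)/2$, which is negative on $J$.

These facts and (6) show that for large $\Delta$ there is a $\theta^*$, close to $1/(\alpha\max_Jf)$, such that
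$$\max_{x\in J}h_{\theta^*}(x,0,0)=1,\qquad\sup_{x\notin J,\,|w|\le w_0}h_{\theta^*}(x,w,0)<1 .$$
They also give $c>0$ with $\partial_\theta h\ge c$ and $\partial_vh\le-c$ on $J$, for $(\theta,v)$ near $(\theta^*,0)$. Fix such a $\Delta$, large enough that $\theta^*/e(\Delta)<\epsilon/2$ and $\Delta>2/a$. Take $\theta=\theta^*+\kappa$, where $m^{-1/2}\ll\kappa\ll1/n$.

**Step 3: the count collapses along the estimated line.** Fix a null $j$ and work on $\mathcal E=\{|F|<w_0\}$. At the observed data, $h_\theta\ge1+c\kappa$ at some point of $J$. By (1), $t_j(Z,\alpha)\le e(\Delta)$ outside an event of vanishing probability.

Now fix $u\ne0$. Given $W_{\cdot j}$, the vector $(\hat\beta_j)_{-j}$ is $\mathcal N(0,\Sigma_{-j,-j}/s^2)$ and is independent of $Z$. Apart from coordinate $j$, the vector $Z+u\hat\beta_j$ thus has the form described in Step 2, with
$$v=u^2/s^2=(1+o_P(1))u^2/n,\qquad w=F+o_P(1).$$
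On $J$, its empirical curve is at most $1+O(\kappa)-cv+O_P(m^{-1/2})$, which is below one with probability tending to one. Off $J$, for $x$ bounded above, the curve stays below one by a fixed margin. By (1), $t_j(Z+u\hat\beta_j,\alpha)\to\infty$ in probability on $\mathcal E$.

**Step 4: conclusion.** The plug-in procedure rejects $H_j$ if its version of the integral in (2), evaluated at $c=t_j(Z,\alpha)/e(Z_j)$, is at most one. After substituting $z=Z_j+u$, this integral is bounded by
$$t_j(Z,\alpha)\int \mathrm e^{au}\,\mathbf 1\big\{t_j(Z+u\hat\beta_j,\alpha)\le t_j(Z,\alpha)\mathrm e^{au}\big\}\,\varphi(Z_j+u)\,du .$$
Restrict to $\mathcal E$, to $t_j(Z,\alpha)\le e(\Delta)$, and to bounded $Z_j$. By Step 3 and dominated convergence, the expectation of this bound tends to zero. Hence $\liminf\mathbb P(H_j\text{ is rejected})\ge\mathbb P(\mathcal E)$.

The nulls are exchangeable and there are at most $m$ rejections, so $\mathrm{FDR}\ge(m_0/m)\,\mathbb P(H_j\text{ is rejected})$. This proves (i). Taking $w_0$ close to $(\log2)/a$ proves (ii). ∎

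### A.2 Proof of Proposition 1

The rows of $W-W_{\cdot j}\Sigma_{\cdot j}^\top$ are i.i.d. $\mathcal N(0,\Gamma)$ and independent of $(Z,W_{\cdot j})$. Given $(Z,W_{\cdot j})$, the vectors $\eta_1=\xi_1-\Sigma_{\cdot j}$, $\eta_2=\xi_2$ and $\eta_3=\xi_3$ are therefore i.i.d. $\mathcal N(0,\Gamma/s^2)$. Subtracting $\ell_j(z)$ from (4) gives
$$A=-u(\eta_1-\eta_2)+\sqrt{2(L^2-u^2)}\,\eta_3,\qquad B=\eta_1+\eta_2 .$$
The vectors $\eta_1-\eta_2$, $\eta_1+\eta_2$ and $\eta_3$ are independent. Since $2u^2+2(L^2-u^2)=2L^2$, the stated laws follow. ∎

### A.3 Proof of Lemma 1

We begin with a deterministic fact. Let $R=\mathcal R_\alpha(x)$ and $G=\{k\in R:\zeta_k\ge-\delta\}$. Then
$$|G|\ge\mathrm e^{-\delta}|R|\quad\Longrightarrow\quad t_j(x',\alpha\mathrm e^{2\delta})\le t_j(x,\alpha).\tag{7}$$
Indeed, each $k\in G$ has
$$e_k(x_k')\ge\frac{\mathrm e^{-\delta}m}{\alpha|R|}\ge \frac{m}{\alpha\mathrm e^{2\delta}|G|},$$
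so $G\subseteq\mathcal R_{\alpha\mathrm e^{2\delta}}(x')$. Also $|G\cup\{j\}|\ge\mathrm e^{-\delta}|R\cup\{j\}|$, which gives (7).

Put $p=\exp(-\delta^2/2\sigma^2)$ and $d=1-\mathrm e^{-\delta}$. The definition of $\delta$ ensures that
$$\delta\ge\sigma^2,\qquad d\ge\gamma/2,\qquad p\le\gamma^2/\{4\log_2(4T)\}.$$

(a) We have $\mathbb E|R\setminus G|\le p|R|$. By Markov's inequality, the premise of (7) fails with probability at most $p/d\le\gamma$.

(b) Let $R'=\mathcal R_{\alpha\mathrm e^{-2\delta}}(x')$, $r'=|R'|$ and $r=|R|$. If (b) fails, three things follow.

- More than $dr'$ members of $R'$ have $\zeta_k>\delta$. This is (7) with $x$ and $x'$ exchanged, at level $\alpha\mathrm e^{-2\delta}$. In particular $r'\ge1$.
- We have $r'\ge r$, since otherwise $|R'\cup\{j\}|\le|R\cup\{j\}|$.
- We have $2r'\ge|R'\cup\{j\}|>m/T$.

Label the coordinates so that the deterministic values $e_k(x_k)$ are nonincreasing. For $k>r$, we have $e_k(x_k)<m/(\alpha k)$. So any $k\in R'$ with $k>r'$ satisfies $\zeta_k>2\delta+\log(k/r')$. It follows that $N(r')>dr'$, where
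$$N(y)=\#\{k:\zeta_k>\delta+\log_+(k/y)\}.$$
Let $\zeta\sim\mathcal N(0,\sigma^2)$. Comparing a sum with an integral, and using $\delta/\sigma^2\ge1$, gives
$$\mathbb EN(y)\le y\int_0^\infty\mathbb P(\zeta-\delta>\log_+v)\,dv=y\,\mathbb E[\mathrm e^{\zeta-\delta};\zeta>\delta]\le y\,\mathbb E\,\mathrm e^{(\delta/\sigma^2)(\zeta-\delta)}=yp .$$
Now $r'\in(y/2,y]$ for one of at most $\log_2(4T)$ values $y=m2^{-i}$. For that value, $N(y)\ge N(r')>dy/2$. Markov's inequality and a union bound give failure probability at most $2p\log_2(4T)/d\le\gamma$. ∎

### A.4 Proof of Theorem 2

Since $g_1\le e\mathbf 1\{e\ge1\}$, we have $\int_Ig_1\varphi\le\Phi(a/2)\le1-3\gamma$. So the set in (5) is nonempty. The integral in (5) is nondecreasing in $c$. It is also continuous, because $\{z:ce(z)=t^+(z)\}$ is finite. Thus
$$\int_Ig_{\hat c}\varphi\le1-3\gamma,\quad\text{with equality if }\hat c<\infty.\tag{8}$$
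The choices of $L$ and $T$ give
$$\int_{I^c}e\varphi=2\bar\Phi(L)\le\gamma,\qquad\sup_Ie\le\gamma T.\tag{9}$$

Suppose $\mu_j=0$, condition on $(S_j,s)$, and write $t=t_j(Z,\alpha)$. Let $\mathcal B$ be the event that $Z_j\in I$ and that (a) or (b) of Lemma 1 fails for $x=Z$ and $x'=\hat\ell_j(Z_j)$. By Proposition 1 and Lemma 1, $\mathbb P(\mathcal B\mid Z,s)\le2\gamma$.

Suppose $j\in\mathcal R_\alpha(Z)$ and $Z_j\in I$. Then $1<t\le e(Z_j)\le T$. Off $\mathcal B$, we get $t^-(Z_j)\le t\le t^+(Z_j)$, and so $g_{\hat c}(Z_j)\ge t$. Hypotheses added in step 2 of the algorithm satisfy this last inequality by definition. Therefore
$$t\,\mathbf 1\{j\in\hat{\mathcal D}_\alpha\}\le g_{\hat c}(Z_j)\mathbf 1\{Z_j\in I\}+e(Z_j)\mathbf 1\{Z_j\notin I\}+e(Z_j)\mathbf 1_{\mathcal B}.$$
The function $g_{\hat c}$ is determined by $(\hat\ell_j,s)$. By Proposition 1 and (8), the first term has conditional mean at most $1-3\gamma$. The other two have conditional means at most $\gamma$ and $2\gamma$. Hence
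$$\mathbb E[e_j^{\mathfrak b}\mid S_j]\le1.\tag{10}$$
∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Condition on $(S_j,s)$, so that $Z_j$ has density $e\varphi$. By Proposition 1, we may generate $(A,B)$ independently of $Z_j$. Expectations below are over $(A,B)$. Define
$$K=\{z\in I:\hat ce\ge t^+\},\qquad\omega(\alpha)=\int_I\mathbf 1\{t^-\le e<t^+\}e\varphi .$$

The algorithm rejects $H_j$ if $Z_j\in K$ and $t^+(Z_j)\ge t_\alpha(Z_j)$. By (8) and (9),
$$\int_K\mathbf 1\{t^+\ge T\}e\varphi\le\gamma\int_Kt^+\varphi\le\gamma .$$
Together with Lemma 1(b), this shows that the conditional power is at least $\mathbb E\int_Ke\varphi-2\gamma$.

Let $\alpha'=\alpha\mathrm e^{-4\delta}$. Let $\psi$ be the indicator of those $z\in I$ at which the level-$\alpha'$ oracle rejects and $t^+(z)\le t_{\alpha'}(z)$. Then $\int\psi t^+\varphi\le1$. By (9) and Lemma 1(a) at level $\alpha'$,
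$$\mathbb E\int\psi e\varphi\ge V(\alpha')-2\gamma .$$

If $\hat c<\infty$, then (8) gives $\int_Kt^+\varphi\ge1-3\gamma-\omega(\alpha)$. On $I$ we have $(\mathbf 1_K-\psi)(e-t^+/\hat c)\ge0$. Since $\hat c\ge1$,
$$\int_Ke\varphi-\int\psi e\varphi\ge\frac1{\hat c}\Big(\int_Kt^+\varphi-\int\psi t^+\varphi\Big)\ge-3\gamma-\omega(\alpha).$$
If $\hat c=\infty$, then $K=I$ and the left side is nonnegative. Combining these bounds, the conditional regret is at most
$$\{V(\alpha)-V(\alpha\mathrm e^{-4\delta})\}+\mathbb E\,\omega(\alpha)+7\gamma .$$

The first two terms are nonnegative, so we may bound their integrals over $(0,1)$ using the larger measure $d\alpha/\alpha$. The first integral telescopes and is at most $4\delta$.

For the second, fix $z$ and $(A,B)$, neither of which depends on $\alpha$. Let $q$ be the smallest level at which e-BH rejects $H_j$ at the point $\hat\ell_j(z)$. If $t^-(z)\le e(z)<t^+(z)$, then $|\log(\alpha/q)|\le2\delta$. By Fubini's theorem, the second integral is also at most $4\delta$.

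Now average over $s$, and let $\rho(\alpha)$ be the regret given $S_j$ alone. By (3) and (10), $\rho\ge0$. We have shown that, for every value of $S_j$,
$$\int_0^1\rho(\alpha)\,d\alpha\le1\wedge(8\mathbb E\delta+7\gamma).\tag{11}$$
Finally, $\mathbb Es^{-2}=1/(n-2)$, and both $L^2$ and $\log\{4\gamma^{-2}\log_2(4T)\}$ are $O(\bar a^2+\log n)$. With $y=\bar a(\bar a^2+\log n)/\sqrt n$, the right side of (11) is $1\wedge O(y+y^2)=O(y)$. ∎

**Proof of Corollary 1.** Condition on $S_j$. Let $\psi^*(z)$ and $\hat\psi(z)$ be the rejection probabilities of the oracle and of Algorithm 1 given $Z_j=z$. They do not depend on $\mu$. Since $\int\hat\psi t_\alpha\varphi\le1=\int\psi^*t_\alpha\varphi$,
$$\rho\ge\int(\psi^*-\hat\psi)\Big(e-\frac{t_\alpha}{c^*}\Big)\varphi=\int|\psi^*-\hat\psi|\,\Big|1-\frac{t_\alpha}{c^*e}\Big|\,e\varphi .$$
By assumption $t_\alpha$ is nonincreasing in $z$. So the oracle rejects on a half-line, with endpoint $z^*$ say, and $|1-t_\alpha/(c^*e)|\ge1-\mathrm e^{-aw}$ whenever $|z-z^*|\ge w$. Therefore
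$$\int|\psi^*-\hat\psi|e\varphi\le\inf_{w>0}\Big\{w+\rho\Big(1+\frac1{aw}\Big)\Big\}\le(1+2a^{-1/2})\sqrt\rho .$$
By the Cauchy–Schwarz inequality, the conditional probability of disagreement at mean $\mu_j$ is at most $\mathrm e^{(\mu_j-a)^2/2}$ times the square root of this bound. Jensen's inequality and (11) finish the proof. ∎

### A.6 Proof of Theorem 4

We construct two nearly indistinguishable models in which boosting is best spent on opposite tails of $Z_1$. Constants may depend on $a,\eta,\alpha_1,\alpha_2$. Set
$$\lambda=n^{-\eta/8},\qquad\epsilon=n^{-1/2-\eta/2},\qquad M=(\log n)^{2/3},\qquad\beta_\pm=-\tfrac12\pm\epsilon .$$

**Step 1: the models.** Let $(Z_1,F)$ be bivariate normal with unit variances and correlation $\beta_\pm$. For $2\le k\le\lambda m$, put $Z_k=\nu_k+F$, where $e(\nu_k)=\lambda(m/k)^{3/2}$. Note that $\nu_k>0$. The other coordinates are independent nulls. This defines $\Sigma_\pm$.

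Let $t_0=\mathrm e^{-2aF}/(\alpha^3\lambda^2)$. As $m\to\infty$, the curve $\alpha t\hat G(t)$ converges to
$$\min\{\alpha\lambda t,\ (t/t_0)^{1/3}\}+\alpha(1-\lambda)\,t\,\mathbb P\{e(X)\ge t\},\qquad X\sim\mathcal N(0,1).$$
For $t\le\lambda^{-1/2}$, this is at most $\lambda^{1/2}+\alpha_2<1$. For larger $t$, its second term is $o(1/n)$. If $|F|\le M$, then $\lambda t_0\to\infty$, so the limiting curve first reaches one at $t_0(1+o(1/n))$.

By (1) and the Glivenko–Cantelli theorem, we can therefore choose $m$ so large that
$$|t_1(Z,\alpha)/t_0-1|\le1/n\quad\text{on }\mathcal G\cap\{|F|\le M\},\tag{12}$$
for all $Z_1$ and all $\alpha\in[\alpha_1,\alpha_2]$. Here $\mathcal G$ depends only on the independent nulls and has probability at least $1-1/n$.

**Step 2: the power of any boost.** Consider three laws of $(Z,W)$ with covariance $\Sigma_\pm$, specified by the mean of $(Z_1,F)$:
$$P_\pm:\ (a,0),\qquad \tilde P_\pm:\ (a,0)\mp2a\epsilon(1,\beta_\pm),\qquad Q_\pm:\ (0,\ 2a\mp2a\epsilon\beta_\pm).$$
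The regret is evaluated under $P_\pm$, and $H_1$ holds under $Q_\pm$. Gaussian tilting gives
$$t_0\,dQ_\pm=d\tilde P_\pm/p_\pm,\qquad p_\pm=\alpha^3\lambda^2\exp(2a^2\mp4a^2\epsilon\beta_\pm).$$
Let $D=\{1\in\mathcal D\}$. Since $\mathcal D$ is a boost, $\mathbb E_{Q_\pm}[t_1\mathbf 1_D]\le1$. With (12), this yields $\tilde P_\pm(D)\le p_\pm+O(1/n)$.

Next, $d\tilde P_\pm/dP_\pm=\exp\{\mp2a\epsilon(Z_1-a)-2a^2\epsilon^2\}$, so
$$P_\pm(D)-\tilde P_\pm(D)=\pm2a\epsilon\,\mathbb E_{P_\pm}[(Z_1-a)\mathbf 1_D]+O(\epsilon^2).$$
The laws $P_+$ and $P_-$ differ only in the correlation of $n+1$ independent normal pairs. Their Hellinger distance is thus $O(\epsilon\sqrt n)$. By the Cauchy–Schwarz inequality, the two expectations above differ by $O(\epsilon\sqrt n)$. Adding the two cases,
$$P_+(D)+P_-(D)\le p_++p_-+O(\epsilon^2\sqrt n+1/n).\tag{13}$$

**Step 3: the power of the oracle.** Under $P_\pm$, the variable $S=F-\beta_\pm Z_1$ is $\mathcal N(-a\beta_\pm,1-\beta_\pm^2)$. Along the line $\ell_1$ we have $F=S+\beta_\pm z$, and hence
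$$t_0\,\varphi(z)=\frac{\varphi(z-a\pm2a\epsilon)}{p(S)},\qquad p(S)=\alpha^3\lambda^2\exp(2aS-2a^2\beta_\pm^2).$$
A direct computation gives $\mathbb E_{P_\pm}p(S)=p_\pm$.

Suppose that $\mathcal G$ holds and $|S|\le M$, so that $p(S)\le1/4$ for large $n$. Let $H$ be the half-line of probability $p(S)$ under $\mathcal N(a\mp2a\epsilon,1)$, extending to the right in case $+$ and to the left in case $-$. Its probability under $\mathcal N(a,1)$ is
$$\Phi\big(\Phi^{-1}(p(S))+2a\epsilon\big)\ge(1+a\epsilon)p(S),$$
because $\varphi\ge\Phi/2$ on $(-\infty,0]$. By (12), the function
$$\psi(z)=(1+1/n)^{-1}\mathbf 1\{z\in H,\ |S+\beta_\pm z|\le M\}$$
is feasible in (3). The restrictions to $\mathcal G$, $|S|\le M$ and $|F|\le M$ cost $O(1/n)$ in total. Therefore
$$P_\pm(1\in\mathcal D^*_\alpha)\ge(1+a\epsilon)p_\pm-O(1/n).$$

Subtracting (13), the sum of the two regrets is at least
$$a\epsilon(p_++p_-)-O(\epsilon^2\sqrt n+1/n)\ge c\,n^{-1/2-3\eta/4}-O(n^{-1/2-\eta})$$
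for some $c>0$. This exceeds $n^{-1/2-\eta}$ for large $n$. ∎

## Appendix B. Related literature

Conditional calibration is due to Fithian and Lei (2022), and Luo, Fithian and Lei (2022) apply it to knockoffs. Bai and Ramdas (2026) reinterpret e-BH-CC, and Ramdas (2026) improves the dependence-adjusted BH procedure. Both take the conditional null model as given. Nguyen and Fithian (2025) work instead with a known dependency graph.

Without knowledge of $\Sigma$, ordinary BH can exceed its nominal level (Dobriban, 2026). Its inflation factor is unbounded as $\alpha\to0$, including for one-sided tests (Lei, 2026). Wei (2026) bounds its FDR by $O(\alpha\log(1/\alpha))$. That paper also uses integration over the level to handle the jumps of a step-up rule.

For model-X knockoffs, Barber, Candès and Samworth (2020) bound the effect of an estimated covariate law. Huang and Janson (2020) avoid estimation by conditioning on a sufficient statistic. That route is closed here when $m\ge2$. The likelihood ratio between $(\mu,\Sigma)$ and $(0,\Sigma)$ determines $\mu^\top\Sigma^{-1}Z$, and the vectors $\Sigma^{-1}\mu$ with $\mu_j=0$ span $\mathbb R^m$. Any statistic sufficient for $H_j$ therefore determines $Z$.

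Construction (4) draws on two known ideas: adding Gaussian noise to create independence (Tian and Taylor, 2018), and rotating replicates when the covariance is unknown (Dharamshi et al., 2024). Here the rotation and the amount of noise depend on the column being tested, so that the total noise carries no information about $Z_j$.
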